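# On Undoing the Distortion of the Eigenvalue Spectrum in MIMO Amplify-and-Forward Multi-Hop Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Rayleigh fading multi-hop channel in which $n$ sources reach $n$ destination antennas through $L$ clusters of $k\ge n$ single-antenna relays. Each relay multiplies its received symbol by a complex gain. Let $L$ be at most polynomial in $k$, and let the power per cluster be proportional to $L$. With equal gains, capacity scaling linear in $n$ requires of the order of $nL$ relays per cluster. We let every gain depend on all channel matrices, and prove that linear scaling is then possible if and only if
$$k=\Omega\big(n\min\{L,\sqrt{n/\log n}\}\big).$$
Beyond a critical length, further hops thus require no further relays per cluster. For $n=k$ and $L\ge k^{1/3}\log k$, the largest amplify-and-forward rate is $\Theta((k^2\log k)^{1/3})$. When $L$ is at least a fixed power of $k$, we also determine the threshold for destination antennas that do not cooperate and treat interference as noise. Beyond the critical length, the two thresholds have the same order.

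## I. Introduction

We study a chain of relay clusters that connects $n$ source antennas to $n$ destination antennas. The relays exchange no signals within a cluster, and each one retransmits a multiple of what it receives. The end-to-end channel is then a long product of random matrices. The singular values of such a product drift apart, so that fewer and fewer spatial streams arrive above the noise. We ask how many relays per cluster are needed to prevent this.

For equal gains, the channel was analyzed at high signal-to-noise ratio (SNR) by Borade, Zheng and Gallager [2], for large arrays by Müller [3] and by Yeh and Lévêque [4], and through Lyapunov exponents by Simmons, Coon and Warsi [5]. Wagner and Wittneben [1] fix the SNR at the destination, and let first the arrays and then the number $L$ of clusters grow. They find that the cluster size $k$ must grow like $nL$.

Channel knowledge allows the relays to use different gains. For one cluster, about $n^2$ relays can separate $n$ source–destination pairs, as shown by Rankov and Wittneben [6] and by Dana and Hassibi [7]; see also [8]. Wagner [9] treats several clusters in terms of the multiplexing gain, where the SNR tends to infinity at fixed network size. At finite SNR, the conditioning of the channel matters as well as its rank. A related issue arises for stacked metasurfaces [10].

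In this paper we determine, up to constant factors, the cluster size needed for linear capacity scaling when the gains are chosen optimally. We assume Rayleigh fading, the power scaling of [1], and a length at most polynomial in $k$. Below $(k/\log k)^{1/3}$ hops, no choice of gains improves the order of the criterion in [1]. Above this length the distortion can be halted, and the required cluster size stays at $n^{3/2}/\sqrt{\log n}$. The same size then suffices without cooperation at the destination, in place of the roughly $n^2$ relays of the two-hop schemes.

The exponent has a simple origin. Keeping $m$ singular values of the product together is a rare event, of probability about $e^{-cm^3/k}$ per hop. A cluster offers about $e^{ck\log k}$ distinguishable gain settings. The two balance at $m^3\approx k^2\log k$.

Our converse combines the triangular decomposition used by Newman [14] with spherical functions, an established tool for matrix products [15]. Achievability uses a second moment estimate followed by concentration of measure, a device known from Frieze [16].

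All results concern instantaneous scalar gains. Relays that quantize and re-encode [11], [12], or that store signals until a matching channel realization occurs [13], are outside this class and can do better.

## II. Notation

The conjugate transpose of $X$ is $X^*$, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are its singular values, padded with zeros. We write $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms, $\langle X,Y\rangle=\operatorname{Tr}(X^*Y)$, and $\Pi_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$. A *Gaussian matrix* has independent $\mathcal{CN}(0,1)$ entries. $\mathrm{Gamma}(d)$ is the law of a sum of $d$ independent unit exponentials. Logarithms are natural.

The positive constants $c$ and $K$ may change from line to line. They depend only on the parameter $A$ introduced below, and on $\varepsilon$ where it occurs. Throughout, $k$ is sufficiently large in terms of these parameters.

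## III. Transmission Protocol & System Model

Stage $0$ consists of the sources, stages $1,\dots,L$ are the clusters, and stage $L+1$ is the destination. The channel from stage $l$ to stage $l+1$ is a Gaussian matrix $H_l$. These matrices are independent, and different hops do not interfere. The transmit vectors and the received vector are
$$x_0=D_0s,\qquad x_l=D_l(H_{l-1}x_{l-1}+z_l)\quad(1\le l\le L),\qquad y=H_Lx_L+z_{L+1}.$$
Here $s$ and the $z_l$ are independent standard complex Gaussian vectors. A *gain policy* chooses the complex diagonal matrices $D_0,\dots,D_L$ as measurable functions of $(H_0,\dots,H_L)$.

Put $D_{L+1}=I$ and
$$\Phi_{a,b}=D_bH_{b-1}D_{b-1}\cdots H_aD_a,\qquad \Phi_{a,a}=D_a.$$
Given the channels, stage $b$ transmits the power $P_b=\sum_{a=0}^b\|\Phi_{a,b}\|_F^2$. We require $\mathbb EP_b\le P$ for $0\le b\le L$. Relabelling the antennas at random turns this into the per-antenna constraint of [1].

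With equal gains, the SNR at the destination satisfies $1+1/\mathsf{snr}=(1+1/P)^{L+1}$. Fixing it, as in [1], makes $P$ proportional to $L$. We therefore fix $A\ge1$ and assume
$$1\le n\le k,\qquad 1\le L\le k^A,\qquad L/A\le P\le AL. \tag{1}$$

## IV. Ergodic Capacity & Eigenvalues

Let $F=\Phi_{0,L+1}$. The signal and noise covariance matrices at the destination are
$$R_s=FF^*,\qquad R_n=\sum_{a=1}^{L+1}\Phi_{a,L+1}\Phi_{a,L+1}^*\succeq I.$$
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $R_sR_n^{-1}$. Omitting the time-division factor $1/(L+1)$, we define the amplify-and-forward capacity
$$C=\sup\ \mathbb E\sum_{m=1}^n\log(1+\lambda_m),$$
where the supremum runs over all policies that meet the power constraint.

If destination antenna $i$ decodes only source $i$ and treats interference as noise, the corresponding quantity is
$$C_{\rm sep}=\sup\ \mathbb E\sum_{i=1}^n\log(1+\mathsf{sinr}_i),\qquad \mathsf{sinr}_i=\frac{|F_{ii}|^2}{\sum_{j\ne i}|F_{ij}|^2+(R_n)_{ii}}.$$
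Since the sources are independent, $C_{\rm sep}\le C$.

## V. Preliminaries From Random Matrix Theory

### A. Gaussian Estimates

We use the following standard facts [17]–[19], in which $G$ is a Gaussian matrix.

- **(G1)** If $f$ is 1-Lipschitz for the Frobenius norm, each tail of $f(G)-\mathbb Ef(G)$ beyond $x$ has probability at most $e^{-x^2}$.
- **(G2)** Chevet's inequality: $\mathbb E\|XGY\|\le\sqrt2\,(\|X\|_F\|Y\|+\|X\|\|Y\|_F)$.
- **(G3)** If $g\sim\mathrm{Gamma}(d)$, then $\Pr[|g-d|>\sqrt{2dx}+x]\le2e^{-x}$ and $\mathbb E\log g\ge\log d-1/d$. Moreover, $\mathbb E(g/d)^u\le e^{Ku^2/d}$ for $1\le|u|\le d/2$.
- **(G4)** If $G$ is $4m\times m$ and $m$ is large, then $\sigma_m(G)\ge\sqrt m/2$ with probability at least $3/4$.

The unit sphere of $\mathbb C^m$ has a $1/4$-net with at most $9^{2m}$ points.

### B. Spherical Functions

For $X$ of full column rank, let $p_j(X)$ be the squared $j$th diagonal entry of $R$ in the QR decomposition $X=QR$. Then
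$$p_j(YX)=p_j(YQ)\,p_j(X). \tag{2}$$
For a $k\times m$ Gaussian matrix, $Q$ is Haar distributed and independent of $R$, and the $p_j$ are independent $\mathrm{Gamma}(k-j+1)$ variables.

**Theorem 1 (Gelfand–Naimark; see [15], [20]).** *Let $X$ have $d$ linearly independent columns, put $q_i=\sigma_i(X)^2$ and $u_j^\circ=(d+1)/2-j$, and let $U$ be a $d\times d$ Haar unitary. For $u\in\mathbb R^d$,*
$$\psi(u;X):=\mathbb E\prod_{j=1}^dp_j(XU)^{u_j-u_j^\circ}=\Big(\prod_{j<d}j!\Big)\frac{\det\big[q_i^{\,u_j+(d-1)/2}\big]}{\prod_{i<j}(q_i-q_j)(u_i-u_j)},$$
*where coinciding arguments are handled by continuity.*

Thus $\psi$ is symmetric in $u$ and equals one at $u^\circ$. For $X$ with $m$ columns, letting $u\to0$ gives
$$\Xi(X):=\psi(0;X)=\prod_{i<j}\frac{\log(\sigma_i/\sigma_j)}{\sinh\log(\sigma_i/\sigma_j)}.$$
We have $e^{-x}\le x/\sinh x\le1$ for $x\ge0$, and $\sum_{i<j}\log(\sigma_i/\sigma_j)\le m\sum_i\log(\sigma_i/\sigma_m)$. The inequality of arithmetic and geometric means then yields
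$$\Big(\frac{m\,\sigma_m(X)^2}{\|X\|_F^2}\Big)^{m^2/2}\le\Xi(X)\le1. \tag{3}$$

## VI. Capacity Scaling

Define the critical length and the critical number of streams by
$$L_0=(k/\log k)^{1/3},\qquad N_0=k/L_0=(k^2\log k)^{1/3},$$
and put
$$N=\frac{k}{\min\{L,L_0\}},\qquad N_{\rm sep}=\sqrt{k\log k\cdot\min\{L,L_0\}}.$$
Then $N_{\rm sep}\le N_0\le N$, with equality for $L\ge L_0$.

**Theorem 2.** *Assume (1).*

*(a) $C\ge c\min\{n,N\}$.*

*(b) If $n\ge N$, then $C\le KN\log^2(en/N)$.*

*(c) If $n\ge N_0$ and $L\ge k^{1/3}\log k$, then $cN_0\le C\le KN_0$.*

*(d) If the condition $P\le AL$ is relaxed to $P\le Ak^A$, then still $C\le KN\log^2k$.*

**Theorem 3.** *Assume (1) and $L\ge k^{1/A}$.*

*(a) $C_{\rm sep}\ge c\min\{n,N_{\rm sep}\}$. For each fixed $\varepsilon>0$, this is achieved by a policy with at least $c\min\{n,N_{\rm sep}\}$ active pairs and the following property. With probability tending to one, the restriction of $F$ to these pairs is a positive multiple of a matrix $X$ with $\|X-I\|\le\varepsilon$.*

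*(b) If $n\ge N_{\rm sep}$, then $C_{\rm sep}\le KN_{\rm sep}\log^2(en/N_{\rm sep})$.*

Along any sequence with $n\to\infty$ that satisfies the respective assumptions, we obtain
$$C=\Omega(n)\iff k=\Omega\Big(\min\Big\{nL,\ \frac{n^{3/2}}{\sqrt{\log n}}\Big\}\Big),$$
$$C_{\rm sep}=\Omega(n)\iff k=\Omega\Big(\max\Big\{\frac{n^2}{L\log n},\ \frac{n^{3/2}}{\sqrt{\log n}}\Big\}\Big).$$
Up to the critical length, additional hops raise the first threshold and lower the second. If $n/N\to\infty$, the empirical eigenvalue distribution of $R_sR_n^{-1}$ converges in probability to a point mass at zero under every policy. Part (d) shows that polynomially more power does not change the exponent $2/3$.

## VII. Asymptotic Analysis

Three lemmas lead to a bound on the eigenvalues that holds for all policies. A fourth lemma, proven in the Appendix, supplies the gains for achievability.

**Lemma 1.** *There is a set $\mathcal D$ of at most $e^h$ tuples of invertible diagonal matrices, with $h=KkL\log k$, that has the following property. Every admissible policy can be replaced by a $\mathcal D$-valued one on an event $\mathcal A$ of probability at least $1-Kk^{-4}$, such that:*

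- *on $\mathcal A$, both instantaneous rates of Section IV change by at most one;*
- *on $\mathcal A$, $\|H_l\|\le k$ and $\|\Phi_{a,b}\|\le k^{A+4}$ for all indices;*
- *$\mathbb E[1_{\mathcal A}P_b]\le P+1$ for all $b$.*

*Moreover, any event of probability at most $Kk^{-4}$ contributes at most a constant to the expected rates.*

**Proof.** Let $\mathcal A$ be the event that all $\|H_l\|\le k$ and all $P_b\le k^{2A+4}$. Its probability is bounded by (G1), (G2) and Markov's inequality. On $\mathcal A$, every $\Phi_{a,b}$ has norm at most $k^{A+3}$.

Round each gain to the grid $\delta(\mathbb Z+\frac12)+i\delta\mathbb Z$, which avoids zero, and expand the rounded products. A term with $j$ rounding errors has at most $j+1$ remaining blocks, each of norm at most $\mu=k^{A+5}$. Hence each $\Phi_{a,b}$ changes by at most $\mu((1+\delta\mu)^{L+1}-1)$.

For $\delta=k^{-K}$ with $K$ large, this is smaller than any prescribed power of $1/k$. Since $R_n\succeq I$ before and after rounding, the rates and powers change by at most one. There are at most $2kL$ gains, each with at most $k^K$ rounded values.

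By data processing, both rates are at most $k\log(1+\|H_0\|^2P_0)$. This quantity has second moment at most $Kk^2\log^2k$, and the last claim follows by Cauchy–Schwarz. ∎

If a property fails with probability at most $e^{-2h}$ for each *fixed* element of $\mathcal D$, a union bound lets us add it to the definition of $\mathcal A$. We use this without further comment.

**Lemma 2.** *Fix invertible gains. Put $\omega_j=1$ for $j<K_0N_0$ and $\omega_j=e^{-cjL/k}$ otherwise, with $K_0$ large and $c$ small. With probability at least $1-e^{-2h}$,*
$$\sigma_j(\Phi_{a,b})^2\le K\,\frac{\omega_j}{j}\,\|\Phi_{a,b}\|_F^2 \tag{4}$$
*for all $j$ and all $0\le a<b\le L$ with $b-a\ge L/4$.*

**Proof.** The claim is trivial if $j<K_0N_0$, or if $j$ exceeds the number of columns. Otherwise put $m=\lfloor j/4\rfloor$, $t=b-a$ and $\Phi=\Phi_{a,b}$. For $X$ with $m$ columns, write
$$\chi(X)=\prod_{i\le m}p_i(X)^{i-(m+1)/2}.$$
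If the law of $X$ is right-unitarily invariant, then $\mathbb E\chi(X)=\mathbb E\Xi(X)$.

Consider first one hop. Let $G=QR$ be a $k\times m$ Gaussian matrix, and let $D$ be invertible. By (2), $\mathbb E\chi(DG)=\mathbb E\chi(DQ)\,\mathbb E\chi(G)$.

The first factor is $\psi(u;D)$ in dimension $k$, where $u_i=(k-m)/2$ for $i\le m$ and $u_i=u_i^\circ$ for $i>m$. This $u$ is the midpoint of $u^\circ$ and the vector obtained by reversing the first $m$ entries of $u^\circ$. Since $\psi$ equals one at both points, Cauchy–Schwarz gives $\psi(u;D)\le1$.

For the second factor, the numbers $k-i+1$ have mean $k-(m-1)/2$, and their squared deviations sum to $m(m^2-1)/12$. Since $(\log\Gamma)''\ge1/k$ on $(0,k]$,
$$\mathbb E\chi(G)=\prod_{i=1}^m\frac{\Gamma(k-\frac{m-1}2)}{\Gamma(k-i+1)}\le e^{-m(m^2-1)/(24k)}\le e^{-m^3/(48k)}.$$

Now let $G'$ be an independent Gaussian matrix with $m$ columns, and apply (2) to $\Phi G'$ hop by hop. The product of $H_l$ with the current orthonormal frame is a Gaussian matrix independent of the past. The initial factor is $\mathbb E\Xi(D_aG')\le1$. Therefore
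$$\mathbb E\,\Xi(\Phi G')\le e^{-tm^3/(48k)}.$$

Given $\Phi$, Markov's inequality and (G4) show that, with probability at least $1/2$,
$$\|\Phi G'\|_F^2\le4m\|\Phi\|_F^2\quad\text{and}\quad\sigma_m(\Phi G')\ge\sigma_{4m}(\Phi)\sqrt m/2.$$
By (3),
$$\mathbb E\Big(\frac{m\,\sigma_{4m}(\Phi)^2}{16\|\Phi\|_F^2}\Big)^{m^2/2}\le2e^{-tm^3/(48k)}.$$
The ratio in parentheses thus exceeds $e^{-tm/(48k)}$ with probability at most $2e^{-tm^3/(96k)}$. For $K_0$ large this is at most $e^{-3h}$. A union bound over $j,a,b$ completes the proof. ∎

The next lemma limits the beamforming gain.

**Lemma 3.** *Fix invertible gains, indices $1\le a<b\le L$, and an integer $\nu$ with $N_{\rm sep}\le\nu\le k$. Let $(\mathcal V_a,\mathcal W_b)$ be a pair of $\nu$-dimensional subspaces of $\mathbb C^k$ that is independent of $(H_a,\dots,H_{b-1})$. Define*
$$\mathcal V_{l+1}=D_{l+1}H_l\mathcal V_l,\qquad\mathcal W_l=D_l^*H_l^*\mathcal W_{l+1},\qquad M_l=\Pi_{\mathcal W_{l+1}}H_l\Pi_{\mathcal V_l}.$$
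*Then $\sum_{l=a}^{b-1}\|M_l\|_F^2\le KL\nu^2$ with probability at least $1-e^{-2h}$.*

**Proof.** Each $\|M_l\|_F^2$ is $\mathrm{Gamma}(\nu^2)$. If $L\le L_0$, then $h\le K\nu^2$, and (G3) with a union bound suffices.

Let $L>L_0$, so that $\nu\ge N_0$, and put $t=b-a$. The $M_l$ are dependent, but
$$\sum_l\|M_l\|_F^2=\sum_l\|H_l\Pi_{\mathcal V_l}\|_F^2-\sum_l\|(I-\Pi_{\mathcal W_{l+1}})H_l\Pi_{\mathcal V_l}\|_F^2.$$
Exposing the $H_l$ in increasing order shows that the first sum on the right is $\mathrm{Gamma}(tk\nu)$.

For the second sum, generate the channels in decreasing order as
$$H_l=\Pi_{\mathcal W_{l+1}}H_l'+(I-\Pi_{\mathcal W_{l+1}})H_l'',$$
with independent Gaussian matrices $H_l',H_l''$. This gives the correct joint law. Condition on $\mathcal V_a$, $\mathcal W_b$ and all $H_l'$. Then all $\mathcal W_l$ are fixed, and $\mathcal V_l$ depends only on the $H_j''$ with $j<l$. Hence the second sum is $\mathrm{Gamma}(t(k-\nu)\nu)$.

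Apply (G3) to both sums with $x=3h$. With the required probability, their difference is at most
$$t\nu^2+KL\big(k\sqrt{\nu\log k}+k\log k\big)\le KL\nu^2,$$
because $\nu^3\ge k^2\log k$. ∎

**Corollary 1.** *Let $L\ge16$ and $n\ge N_{\rm sep}$. Put $\nu=\min\{n,\lceil K_1(N_0+(k/L)\log k)\rceil\}$ with $K_1$ large. For every rounded policy and every $m\le n$,*
$$\mathbb E[1_{\mathcal A}\lambda_m]\le k^{-2}+K\,\frac{P+1}{L}\Big(\frac\nu m\Big)^2\omega_{\lceil m/3\rceil}. \tag{5}$$

**Proof.** Put $a=\lceil L/4\rceil$ and $b=\lfloor3L/4\rfloor$. Let $\mathcal V_a$ be spanned by the $\nu$ leading left singular vectors of $\Phi_{0,a}$, and $\mathcal W_b$ by the $\nu$ leading right singular vectors of $\Phi_{b,L+1}=H_L\Phi_{b,L}$. For fixed gains, this pair satisfies the hypothesis of Lemma 3. We may thus assume the conclusions of Lemmas 2 and 3 on $\mathcal A$.

The $(\nu+1)$st singular values of these two matrices vanish if $\nu=n$. Otherwise, by (4), they are smaller than any prescribed power of $1/k$ once $K_1$ is large. All partial products have polynomially bounded norm. The same smallness therefore holds, for $a\le l<b$, for
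$$\|(I-\Pi_{\mathcal V_l})\Phi_{0,l}\|\quad\text{and}\quad\|\Phi_{l+1,L+1}(I-\Pi_{\mathcal W_{l+1}})\|. \tag{6}$$

Suppose $\lambda_m\ge k^{-2}$. The singular value decomposition of $R_n^{-1/2}F$ gives an $n\times m$ isometry $U$ and an $m\times n$ matrix $B$ with
$$BFU=I_m,\qquad BR_nB^*=\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_m^{-1}),\qquad\|B\|\le k.$$
The matrices $B_l=B\Phi_{l,L+1}$ satisfy $\sum_{l\ge1}\|B_l\|_F^2\le m/\lambda_m$ and $B_{l+1}H_l\Phi_{0,l}U=I_m$. By (6),
$$\|I_m-B_{l+1}M_l\Phi_{0,l}U\|\le\tfrac12\qquad(a\le l<b).$$

Put $j=\lceil m/3\rceil$. From $\sigma_{3j-2}(XYZ)\le\sigma_j(X)\sigma_j(Y)\sigma_j(Z)$ and (4),
$$\frac14\le\frac{\|B_{l+1}\|_F^2}{j}\cdot\frac{\|M_l\|_F^2}{j}\cdot\frac{K\omega_jP_l}{j}.$$
Choose $l$ such that each of $\|B_{l+1}\|_F^2$, $\|M_l\|_F^2$ and $P_l$ is at most four times its average over $a\le l<b$. Writing $\bar P$ for the last of these averages, we obtain
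$$1\le K\,\frac{m}{L\lambda_m}\cdot\frac{\nu^2\bar P\,\omega_j}{m^3}.$$
Solving for $\lambda_m$ and taking expectations proves (5). ∎

For achievability we cut the chain into *segments*. At the two ends of a segment only $m$ antennas, the *ports*, are active.

Consider a segment with stages $0,\dots,t+1$ and $k\times k$ Gaussian channels $H_0,\dots,H_t$. Let $E$ consist of the first $m$ columns of $I_k$. For diagonal unitary matrices $\Theta_1,\dots,\Theta_t$, put $\Theta_0=E$, $\Theta_{t+1}=E^*$ and
$$\Psi_{i,j}=k^{-(j-i)/2}\,\Theta_jH_{j-1}\Theta_{j-1}\cdots H_i\Theta_i.$$
Let $k_j=k$ for $1\le j\le t$, and $k_{t+1}=m$.

**Lemma 4.** *Let $0<\varepsilon\le1/4$. There is a constant $c_0\in(0,1]$ with the following property. Let $T$ be an integer, and suppose*
$$k^{1/(4A)}\le T\le L_0,\qquad2T\le t\le4T,\qquad m=\lfloor c_0\sqrt{kT\log k}\rfloor,\qquad\gamma=16\sqrt m/\varepsilon.$$
*Fix an $m\times m$ matrix $J$ with $\|J\|\le2$. With probability at least $1-e^{-k^{1/3}}$, there are $\Theta_1,\dots,\Theta_t$ such that*
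$$\|\gamma^{-1}\sqrt k\,\Psi_{0,t+1}-J\|<\varepsilon, \tag{7}$$
$$\|\Psi_{0,j}\|^2<K\quad(j\le t),\qquad\|\Psi_{i,j}\|_F^2<Kk_j\quad(1\le i\le j\le t+1). \tag{8}$$

The inequalities are strict, so the phases can be selected measurably from a countable dense set.

**Proof of Theorem 3.**

*Part (a).* We may assume $\varepsilon\le1/4$, and it suffices to reach accuracy $2\varepsilon$. Put $T=\lfloor\min\{L/2,L_0\}\rfloor$. Then the number $m$ in Lemma 4 is at least $cN_{\rm sep}$. Divide the $L+1$ hops into segments of between $2T+1$ and $4T+1$ hops.

Activate $n'=\min\{n,m\}$ pairs. If $n<m$, complete the first and last channel by independent fictitious entries. These can be fixed afterwards by averaging.

Give the interior clusters the gains $\Theta_l/\sqrt k$ and the ports the gain $1/\gamma$. Scale the destination's observation by $1/\gamma$ as well. Segment $q$ then has the transfer matrix $G_q=\gamma^{-1}\sqrt k\,\Psi_{0,t+1}$.

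Put $X_0=I$ and $X_q=G_qX_{q-1}$. In segment $q$, apply Lemma 4 with $J=X_{q-1}^{-1}$, which is independent of that segment's channels. By induction,
$$\|X_q-I\|\le\varepsilon\|X_{q-1}\|\le2\varepsilon\le\tfrac12.$$
So the targets have norm at most two, and the errors do not accumulate. All segments succeed with probability at least $1-k^Ae^{-k^{1/3}}$. If one fails, all nodes remain silent.

Every port-to-port map $X_qX_r^{-1}$ has norm at most three. By (8), the noise of an interior cluster $i$ contributes $\|\Psi_{i,j}\|_F^2/k\le K$ to the power of an interior cluster $j$ of its segment. It contributes $\|\Psi_{i,t+1}\|_F^2/\gamma^2\le K$ at the closing ports, whose own noise contributes $m/\gamma^2\le1$. Together with the first part of (8), this gives a constant $K_2\ge1$ such that, at any stage:

- the noise of any single cluster contributes power at most $K_2$;
- a source signal of total power $P_0$ contributes power at most $K_2P_0$.

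Let the active sources share $P_0=P/(2K_2)$ equally, and multiply all relay gains by $\sqrt\beta$, where $\beta=P/(P+2K_2)$. The noise power of each cluster is then at most $K_2\beta/(1-\beta)=P/2$. The power constraint therefore holds for every realization. Moreover, $\beta^L\ge e^{-2K_2A}$.

On the active pairs, the scaled end-to-end matrix is $\sqrt{\beta^LP_0/n'}\,X$ with $\|X-I\|\le2\varepsilon$. The total noise power there is at most $P/2+1\le P$. Hence
$$\frac1{n'}\sum_{i\le n'}\frac1{\mathsf{sinr}_i}\le1+\frac{4P}{\beta^LP_0}\le K.$$
Since $x\mapsto\log(1+1/x)$ is convex, the sum rate is at least $cn'$.

*Part (b).* For $L\ge L_0$ this follows from Theorem 2(b), whose proof below does not use the present theorem. Let $L<L_0$, so that $h=KN_{\rm sep}^2$.

Fix gains in $\mathcal D$, number the pairs by decreasing modulus of the source gain, and put $Y=FD_0^{-1}$. For $i\ge2$,
$$\log(1+\mathsf{sinr}_i)\le\xi_i:=\log\frac{\sum_{j\le i}|Y_{ij}|^2}{\sum_{j<i}|Y_{ij}|^2}.$$
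The matrix $Y$ has the same law as $YU$ for an independent Haar unitary $U$. Expose the columns of $U$ from last to first. Column $i$ is then uniform on the unit sphere of an $i$-dimensional space, so that conditionally $\Pr[\xi_i>x]=e^{-(i-1)x}$. Thus $\sum_i(i-1)\xi_i$ is $\mathrm{Gamma}(n-1)$, and by (G3) we may assume it is at most $Kh$ on $\mathcal A$.

With $M=\lceil N_{\rm sep}\rceil$, the pairs $i>M$ contribute at most $Kh/M\le KN_{\rm sep}$. The first $M$ pairs contribute at most the mutual information between their inputs and $y$, given the other inputs. This is the log-determinant of an $M\times M$ principal submatrix of $I+F^*R_n^{-1}F$, and by interlacing it is at most $\sum_{m\le M}\log(1+\lambda_m)$. By (5) and Jensen's inequality,
$$\mathbb E\Big[1_{\mathcal A}\sum_{m\le M}\log(1+\lambda_m)\Big]\le1+\sum_{m\le M}\log\Big(1+\frac{K\nu^2}{m^2}\Big)\le KM\log\Big(e+\frac\nu M\Big). \tag{9}$$
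Since $\nu\le n$, the claim follows. ∎

**Proof of Theorem 2.**

*Part (a), case $L\ge L_0$.* Apply Theorem 3(a) with $A$ replaced by $\max\{A,4\}$.

*Part (a), case $L<L_0$.* Here the equal gains of [1] suffice. Use $m=\min\{n,\lfloor k/(2L)\rfloor\}$ sources of power $P/m$, the same number of destination antennas, and $D_l=\sqrt{\alpha/k}\,I$ with $\alpha=P/(P+1)$. Then
$$\mathbb EP_l=P,\qquad\alpha^L\ge e^{-A},\qquad\mathbb E\operatorname{Tr}R_n\le m(1+P).$$
By (2) and (G3),
$$\mathbb E\log\det R_s\ge m\log\frac{P\alpha^L}m+L\sum_{j=0}^{m-1}\Big(\log\Big(1-\frac jk\Big)-\frac2k\Big)+\log m!-m\ge m(\log P-K).$$
Also $\mathbb E\log\det R_n\le m\log(1+P)$. Hence $\mathbb E\sum_{j\le m}\log\lambda_j\ge-Km$. Convexity of $\log(1+e^x)$ gives $C\ge cm$.

*Parts (b) and (c).* If $L<16$, the first hop gives $C\le k\log(1+KP)\le KN$. Otherwise $\nu\ge N$, and we put $\Lambda=\log(e\nu/N)\ge1$ and $M=\lceil K_3N\Lambda\rceil$. For $K_3$ large and $m>M$,
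$$(\nu/m)^2\,\omega_{\lceil m/3\rceil}\le e^{-cmL/k}.$$
By (5), these eigenvalues contribute at most $1+Kk/L\le KN$. The estimate (9) holds for every $M$, and bounds the contribution of the others by $KM\Lambda$. Thus
$$C\le KN\log^2(e\nu/N).$$
Part (b) follows from $\nu\le n$. If $L\ge k^{1/3}\log k$, then $N=N_0$ and $\nu\le KN_0$, which together with (a) proves (c).

*Part (d).* Lemmas 1–3 and Corollary 1 use only $P\le Ak^A$. If $L<16$ or $n<N_{\rm sep}$, the first hop gives $C\le Kn\log k\le KN\log k$. Otherwise, by (5), each eigenvalue contributes at most $K\log k$, and those with index above $KN\log k$ contribute at most a constant in total. ∎

## VIII. Conclusion

For Rayleigh fading chains of at most polynomial length, with power proportional to the length, optimally chosen relay gains give linear capacity scaling exactly when $k=\Omega(n\min\{L,\sqrt{n/\log n}\})$. Beyond the critical length, of the order of $(k^2\log k)^{1/3}$ streams can be delivered with a nearly flat spectrum and without cooperation at the destination. Our proof shows that suitable phases exist, but gives no efficient way to find them. That question remains open, as does the extension to other fading distributions.

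## Appendix: Proof of Lemma 4

The parameters satisfy
$$mT\le c_0k,\qquad m^2/T\le c_0^2\,k\log k,\qquad\sqrt k\le m\le N_0. \tag{10}$$
The constants $K$ below do not depend on $c_0$, which is chosen small.

Write $t=T_1+T_2$ with $T\le T_1,T_2\le2T$. For a phase configuration $\theta=(\Theta_1,\dots,\Theta_t)$, put
$$V=\Psi_{0,T_1},\qquad W=\Psi_{T_1+1,t+1},\qquad H=H_{T_1},\qquad b_\theta=\gamma W^*JV^*.$$
Then $\sqrt k\,\Psi_{0,t+1}=WHV$. We call the channels other than $H$ the *outer* channels. The aim is to find $\theta$ for which $H$ is close to $b_\theta$ plus a typical Gaussian matrix.

### Step 1: Regular configurations

Call $\theta$ *regular* if the following conditions on the outer channels hold.

- The matrices $\Psi_{0,j}^*\Psi_{0,j}$ for $j\le T_1$, and $\Psi_{i,t+1}\Psi_{i,t+1}^*$ for $i>T_1$, are within $\varepsilon/10$ of $I_m$ in operator norm.
- If $1\le i\le j\le T_1$ or $T_1<i\le j\le t$, then $\|\Psi_{i,j}\|_F^2\le Kk$ and $\|\Psi_{i,j}\|^2\le Kk/m$.

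We claim that each fixed $\theta$ is regular with probability at least $1-e^{-m/2}$.

Let $\Psi$ be one of these products, or its adjoint in the case of $\Psi_{i,t+1}$. For a unit vector $x$, the variable $\|\Psi x\|^2$ is a product of at most $2T$ independent copies of $\mathrm{Gamma}(k)/k$. By (G3),
$$\mathbb E\|\Psi x\|^{2u}\le e^{KTu^2/k}\qquad(1\le|u|\le k/2).$$
Take $u=\pm Km/\varepsilon$ with $K$ large, and then $c_0$ small. Chernoff's bound gives $|\|\Psi x\|^2-1|\le\varepsilon/20$, except with probability $2e^{-10m}$. A union bound over a $1/4$-net yields the first condition.

Taking $u=m$ gives $\mathbb E\|\Psi x\|^{2m}\le2^m$. By Minkowski's inequality, $\mathbb E\|\Psi\|_F^{2m}\le(2k)^m$. A uniform unit vector in $\mathbb C^k$ satisfies $\mathbb E|x_1|^{2m}=\binom{k+m-1}m^{-1}$, so averaging over $x$ gives
$$\mathbb E\|\Psi\|^{2m}\le2^m\binom{k+m-1}m\le(4ek/m)^m.$$
Markov's inequality and a union bound over $i,j$ prove the claim.

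### Step 2: Overlap of two configurations

Let $\theta,\theta'$ be independent and uniformly distributed, and let $\mathcal R$ be the event that both are regular. Primes refer to $\theta'$. Put
$$Q=V'^*V,\qquad\tilde Q=WW'^*,\qquad\ell=mk^{1/40}\le k^{7/10},\qquad\eta=k^{-1/10}.$$
Averaging over the phases and the outer channels, we show that
$$\mathbb E\big[1_{\mathcal R}\,e^{4\operatorname{Re}\langle b_\theta,b_{\theta'}\rangle}\big]\le e^\ell,\qquad\Pr[\mathcal R,\ \|Q\|>\eta]\le e^{-ck^{4/5}}. \tag{11}$$

*One hop.* Fix the phases. Write $V_l=\Psi_{0,l}$ and $Q_l=V_l'^*V_l$. Let $v_1,\dots,v_k$ be the diagonal entries of $\Theta_l'^*\Theta_l$, and let $\rho_l$ be their mean. If $g_i$ denotes the $i$th row of $H_{l-1}$, then
$$2\operatorname{Re}\operatorname{Tr}(XQ_l)=\sum_ig_i(Y_i+Y_i^*)g_i^*,\qquad Y_i=\frac{v_i}kV_{l-1}XV_{l-1}'^*.$$
For Hermitian $Y$ with $\|Y\|\le1/2$, we have $\mathbb Ee^{g_iYg_i^*}=\det(I-Y)^{-1}\le e^{\operatorname{Tr}Y+\|Y\|_F^2}$. Hence, if $\|X\|\le k/8$ and $\|V_{l-1}\|,\|V_{l-1}'\|\le\sqrt2$,
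$$\mathbb E_{H_{l-1}}e^{2\operatorname{Re}\operatorname{Tr}(XQ_l)}\le\exp\Big(2\operatorname{Re}\operatorname{Tr}(\rho_lXQ_{l-1})+\frac{16}k\|X\|_F^2\Big). \tag{12}$$

*One half of the segment.* Put $\rho=\prod_{l\le T_1}|\rho_l|$ and $\tau=\sum_{l=1}^{T_1}\prod_{l<j\le T_1}|\rho_j|^2\le2T$. Let $\mathcal R_1$ be the event that all $V_l,V_l'$ with $l\le T_1$ have norm at most $\sqrt2$. Iterating (12) down to $Q_0=I$ gives, for $\|X\|\le k/8$,
$$\mathbb E\big[1_{\mathcal R_1}e^{2\operatorname{Re}\operatorname{Tr}(XQ)}\big]\le\exp\Big(2\rho m\|X\|+\frac{16\tau}k\|X\|_F^2\Big). \tag{13}$$
The second half is independent of the first. It satisfies the same bound for $\tilde Q$, with its own $\tilde\rho$, $\tilde\tau$ and $\mathcal R_2$. Note that $\mathcal R\subseteq\mathcal R_1\cap\mathcal R_2$.

*Both halves.* We have $\langle b_\theta,b_{\theta'}\rangle=\gamma^2\operatorname{Tr}(J^*\tilde QJQ)$. Apply (13) with $X=2\gamma^2J^*\tilde QJ$, whose norm is at most $Km\le k/8$ on $\mathcal R_2$. The result is at most
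$$\exp\big(Km^2\rho+\mu\|\tilde Q\|_F^2\big),\qquad\mu=Km^2\tau/k\le Km.$$

Let $G$ be an auxiliary $m\times m$ Gaussian matrix. On $\mathcal R_2$,
$$e^{\mu\|\tilde Q\|_F^2}\le2\,\mathbb E_G\big[1\{\|G\|\le K\sqrt m\}\,e^{2\sqrt\mu\operatorname{Re}\operatorname{Tr}(G\tilde Q)}\big].$$
Indeed, without the indicator the expectation equals the left side, and the exponential weight merely shifts $G$ by $\sqrt\mu\,\tilde Q^*$, which has norm at most $2\sqrt\mu$.

Apply (13) to the second half with $X=\sqrt\mu\,G$. Put $\zeta=16\mu\tilde\tau/k$, so that $\zeta\le Kc_0\le1/2$. Then $\mathbb Ee^{\zeta\|G\|_F^2}\le e^{2\zeta m^2}$. For fixed phases we arrive at
$$\mathbb E\big[1_{\mathcal R}e^{4\operatorname{Re}\langle b_\theta,b_{\theta'}\rangle}\big]\le2\exp\Big(Km^2(\rho+\tilde\rho)+K\frac{m^4}{k^2}(\tau^2+\tilde\tau^2)\Big). \tag{14}$$

*Averaging over the phases.* Put $\delta=T^{-1/100}$, and call cluster $l$ *close* if $|\rho_l|^2>1-\delta$. These events are independent.

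If a cluster is close, then $\sum_i(1-\operatorname{Re}(\bar wv_i))<2\delta k$ for one of $K/\delta$ fixed unit complex numbers $w$. A uniform angle $\varphi$ satisfies $\mathbb Ee^{-(1-\cos\varphi)/\delta}\le K\sqrt\delta$. By Markov's inequality, a cluster is therefore close with probability at most
$$(K/\delta)(K\sqrt\delta)^k\le e^{-c_1k\log k},$$
where $c_1>0$ depends only on $A$.

If $\kappa$ clusters of the segment are close, then
$$\tau,\tilde\tau\le\kappa+1/\delta,\qquad\rho,\tilde\rho\le e^{-\delta T/4}+2\kappa/T.$$
Since $\kappa\le4T$ and $mT\le k$, the exponent in (14) is at most
$$1+\frac{Km^4}{\delta^2k^2}+\frac{Km^2\kappa}T.$$
By (10), the middle term is at most $Kmk^{1/50}\log k=o(\ell)$. For $c_0$ small,
$$\mathbb Ee^{Km^2\kappa/T}\le\big(1+e^{(Kc_0^2-c_1)k\log k}\big)^{4T}\le2.$$
This proves the first bound in (11).

*The second bound.* By Hoeffding's inequality, $|\rho_{T_1}|\le\eta/8$ except with probability $4e^{-ck\eta^2}$. In that case, apply (12) at $l=T_1$ with $X=(k\eta/64)\,yx^*$, for unit vectors $x,y$. Chernoff's bound gives
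$$\Pr[\mathcal R,\ \operatorname{Re}x^*Qy>\eta/2]\le e^{-k\eta^2/256}.$$
A union bound over two $1/4$-nets completes the proof of (11), because $m=o(k\eta^2)$.

### Step 3: Second moment

For regular $\theta$, let $\mathcal G_\theta$ be the set of $k\times k$ matrices $Z$ such that
$$\|WZV\|\le6\sqrt m,\qquad\|\Psi_{T_1+1,j}ZV\|\le K\sqrt k\quad(T_1<j\le t),$$
$$\|\Psi_{T_1+1,j}Z\Psi_{i,T_1}\|_F\le K\sqrt{kk_j}\quad(1\le i\le T_1<j\le t+1).$$
By regularity, (G1), (G2) and the identity $\mathbb E\|XGY\|_F^2=\|X\|_F^2\|Y\|_F^2$, a Gaussian matrix violates each condition with probability at most $e^{-cm}$. It thus lies in $\mathcal G_\theta$ with probability at least $0.9$.

Put $w_\theta=0$ for irregular $\theta$, and otherwise
$$w_\theta(H)=1\{H-b_\theta\in\mathcal G_\theta\}\exp\big(2\operatorname{Re}\langle b_\theta,H\rangle-\|b_\theta\|_F^2\big).$$
For regular configurations, a Gaussian shift gives $\mathbb E_Hw_\theta\ge0.9$ and $\mathbb E_Hw_\theta w_{\theta'}\le e^{2\operatorname{Re}\langle b_\theta,b_{\theta'}\rangle}$. Define
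$$S(H)=\mathbb E_\theta w_\theta(H),\qquad S'(H)=\mathbb E_{\theta,\theta'}\big[w_\theta(H)w_{\theta'}(H)1\{\|Q\|>\eta\}\big].$$

By Step 1, (11), Cauchy–Schwarz and Markov's inequality, the outer channels satisfy
$$\mathbb E_HS\ge0.8,\qquad\mathbb E_HS^2\le e^\ell,\qquad\mathbb E_HS'\le e^{-k^{3/4}},$$
except with probability $Ke^{-m/2}$. Fix such outer channels.

The Paley–Zygmund inequality gives $\Pr[S\ge0.4]\ge0.16\,e^{-\ell}$, while $\Pr[S'>\eta]\le e^{-k^{3/4}}/\eta$. Hence the set
$$\mathcal S=\{H:\ S(H)\ge0.4,\ S'(H)\le\eta\}$$
has Gaussian measure at least $e^{-2\ell}$.

### Step 4: Concentration

Apply (G1) to the Frobenius distance from $\mathcal S$. The lower tail shows that its mean is at most $\sqrt{2\ell}$. The upper tail then shows that, with probability at least $1-e^{-\ell}$,
$$H=H^\circ+\Delta,\qquad H^\circ\in\mathcal S,\qquad\|\Delta\|_F^2\le9\ell.$$
This perturbation could be too large for a given configuration. We show that some configuration of positive weight is only slightly affected by it.

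Let $\pi$ be the probability measure with density $w_\theta(H^\circ)/S(H^\circ)$. Since $\|Q\|\le2$ on its support,
$$\mathbb E_{\pi\otimes\pi}\|Q\|\le\eta+2S'(H^\circ)/S(H^\circ)^2\le14\eta.$$
The positive semidefinite matrix $Y=\mathbb E_\pi VV^*$ satisfies $Y^2=\mathbb E_{\pi\otimes\pi}V'QV^*$, so that $\|Y\|^2\le28\eta$. Consequently,
$$\mathbb E_\pi\|\Delta V\|_F^2=\operatorname{Tr}(\Delta^*\Delta Y)\le9\ell\sqrt{28\eta}=O(mk^{-1/40})\le m.$$
There is thus a regular $\theta$ with
$$H=Z+b_\theta+\Delta,\qquad Z\in\mathcal G_\theta,\qquad\|\Delta V\|\le\sqrt m.$$

For this $\theta$ we have $WHV=\gamma(WW^*)J(V^*V)+WZV+W\Delta V$. Therefore
$$\|\gamma^{-1}WHV-J\|\le2\Big(\frac\varepsilon5+\frac{\varepsilon^2}{100}\Big)+\frac{6+\sqrt2}{16}\,\varepsilon<\varepsilon,$$
which is (7).

For products that do not contain $H$, the bounds (8) follow from regularity. For $T_1<j\le t$,
$$\|\Psi_{0,j}\|\le K+Km^{-1/2}\big(\|b_\theta V\|+\|\Delta V\|\big)\le K.$$
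Finally, $\|b_\theta+\Delta\|_F\le Km$. For $1\le i\le T_1<j\le t+1$, this gives
$$\|\Psi_{i,j}\|_F\le K\sqrt{k_j}+\frac K{\sqrt k}\sqrt{\frac{k_j}m}\sqrt{\frac km}\,\|b_\theta+\Delta\|_F\le K\sqrt{k_j}.$$
The total failure probability is at most $Ke^{-m/2}+e^{-\ell}\le e^{-k^{1/3}}$. ∎

## References

[1] J. Wagner and A. Wittneben, "On the distortion of the eigenvalue spectrum in MIMO amplify-and-forward multi-hop channels," arXiv:0708.3567, 2007.

[2] S. Borade, L. Zheng, and R. Gallager, "Amplify-and-forward in wireless relay networks: Rate, diversity, and network size," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] R. R. Müller, "On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[4] S. Yeh and O. Lévêque, "Asymptotic capacity of multi-level amplify-and-forward relay networks," *Proc. IEEE ISIT*, 2007.

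[5] D. E. Simmons, J. P. Coon, and N. Warsi, "Capacity and power scaling laws for finite antenna MIMO amplify-and-forward relay networks," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] B. Rankov and A. Wittneben, "Spectral efficient protocols for half-duplex fading relay channels," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

[7] A. F. Dana and B. Hassibi, "On the power efficiency of sensory and ad hoc wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] V. I. Morgenshtern and H. Bölcskei, "Crystallization in large wireless networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[9] J. Wagner, *Distributed Forwarding in Multiuser Multihop Wireless Networks*, Diss. ETH No. 19720, ETH Zurich, 2011.

[10] A. Abrardo and A. Garulli, "To stack or not to stack? Jacobian conditioning and the benefits of depth in metasurface-based linear transformation synthesis," arXiv:2610.20377, 2026.

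[11] J. Wagner and A. Wittneben, "Capacity scaling of (long) non-regenerative MIMO multi-hop channels," *Proc. IEEE ISIT*, 2008.

[12] R. Kolte, A. Özgür, and A. El Gamal, "Capacity approximations for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] S.-W. Jeon, S.-Y. Chung, and S. A. Jafar, "Degrees of freedom region of a class of multisource Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] C. M. Newman, "The distribution of Lyapunov exponents: Exact results for random matrices," *Commun. Math. Phys.*, vol. 103, 1986.

[15] M. Kieburg and H. Kösters, "Products of random matrices from polynomial ensembles," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 55, 2019.

[16] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

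[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[20] S. Helgason, *Groups and Geometric Analysis*, Academic Press, 1984, Ch. IV.
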